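# SHARP RANK OF LAGRANGE MULTIPLIERS FOR CONVEX-VALUED CONSTRAINTS OF FINITE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang's Lagrange multiplier rule for set-valued optimization has a multiplier of rank one and requires the constraint mapping to be cone-convex. We assume instead that this mapping is Lipschitz, with closed convex values in a finite dimensional space. Suppose that its value at the minimizer has finite type at the reference point, where the tangent lines have exactly $k$ distinct orders of contact. For a regular problem with a Lipschitz objective in a space of dimension at least $k+1$, we prove that the multiplier inclusion holds after an arbitrarily small correction of rank at most $k$ is added to a multiplier of Huang's form. For every such value we also construct a regular problem in two variables in which no operator of rank at most $k$ satisfies the inclusion. The optimal rank is therefore $k+1$. It is two for Euclidean balls of every dimension at least two, and it can be the full dimension for algebraic convex bodies. For the ball of $\ell^2$, no finite rank suffices.

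**Key words:** *weak subgradient, convex-valued mapping, Lagrange multiplier, rank, order of contact*

**Mathematics Subject Classification:** *49J53, 90C29, 90C46, 52A20*

## 1 Introduction

Let $F:X\rightrightarrows Y$ and $H:X\rightrightarrows Z$ be set-valued mappings, let $Y$ and $Z$ be ordered by cones $C$ and $K$, and consider the problem

$$
(\mathrm{SOP})\quad\begin{cases}\min & F(x),\\ \text{s.t.} & H(x)\cap(-K)\neq\emptyset,\ x\in\Omega.\end{cases}
$$

A Lagrange multiplier for (SOP) is a linear operator $\Lambda:Z\to Y$. Under convexity assumptions it comes from a separating functional and has the form $\langle z^*,\cdot\rangle c_0$; see, for instance, Schrage [10]. Huang [7] defined a weak subdifferential through the circatangent epiderivative and used it to remove the convexity of $F$ and $\Omega$. For Lipschitz data and a $K$-convex mapping $H$, under further hypotheses, [7, Theorem 4.4] provides an operator of this form such that

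$$
\Lambda(K)\subset C,\qquad \Lambda(\bar z)=0, \tag{1.1}
$$

$$
0\in\partial F(\bar x,\bar y)+\partial(\Lambda\circ H)(\bar x,\Lambda(\bar z))\cap\mathcal L+N_c(\Omega,\bar x)\operatorname{int}(C). \tag{1.2}
$$

Here $(\bar x,\bar y)$ is a weak minimizer, $\bar z\in H(\bar x)\cap(-K)$, and $\mathcal L$ is a class of operators of rank at most one, recalled below.

Several rules are available without cone-convexity of $H$. Those of Mordukhovich [9] and Zheng and Ng [13] use coderivatives, and hence normals to the whole graph of $H$. García-Castaño and Melguizo-Padial [4] replace linear multipliers by convex processes. The work closest to ours, besides [7], is that of Dien [2, 3] on Lipschitz constraints with convex values. Dien's rule has a scalar multiplier and uses the partial Clarke subdifferential of the support function of $H(x)$. It needs an additional semicontinuity property of this subdifferential, jointly in the point and the multiplier.

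We ask how far (1.2) extends to Lipschitz mappings with convex values when no such property is assumed. Since $\Lambda\circ H$ retains only a projection of $H$, the question is how many dimensions this projection must have. When $Z$ is finite dimensional and $H(\bar x)$ has finite type at $\bar z$, the answer for regular problems is $k+1$, where $k$ is the number of distinct orders of contact of the tangent lines to $H(\bar x)$ at $\bar z$.

The upper bound holds for every Banach space $X$, provided that $\dim Y\ge k+1$. In general, (1.1) is asserted only for the rank-one part of the multiplier. It holds for the whole multiplier if $\bar z=0$ and the inner normal of $H(\bar x)$ is strictly positive on $K\setminus\{0\}$, in particular for inclusion constraints $0\in H(x)$. The lower bound holds for every prescribed value of finite type, with $X=\mathbb R^2$ and a linear objective, even if (1.1) is not required. We know of no earlier bounds of this kind.

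Section 2 contains the definitions and three lemmas. In Section 3 we show that a minimizer remains stationary for a suitable projection of the constraint. The proof combines descent directions by a partition of unity, a standard device from selection theory [8], and then applies a parity argument on a product of projective spaces. Section 4 gives the multiplier rule (Theorem 4.1), the matching lower bound (Theorem 4.2), and a comparison with earlier results (Remark 4.6).

## 2 Preliminaries

All spaces are real. We take $X$ and $Y\ne\{0\}$ to be Banach spaces, and $C\subset Y$ to be a closed convex pointed cone with nonempty interior. Except in Example 4.5, $Z$ is finite dimensional. The cone $K\subset Z$ is closed and convex, and $\Omega\subset X$ is closed. Dual cones are written $C^*$ and $K^*$, and $\mathbf B(X,Y)$ is the space of bounded linear operators.

A vector $v$ belongs to the Clarke tangent cone $T_c(S,a)$ if, whenever $a_n\to a$ in $S$ and $t_n\downarrow0$, there are $v_n\to v$ with $a_n+t_nv_n\in S$. This cone is closed and convex, and its polar is $N_c(S,a)$. For a locally Lipschitz function $f$, we write $f^\circ(x;u)$ and $\partial f(x)$ for the Clarke directional derivative and subdifferential [1].

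A mapping $G:X\rightrightarrows Y$ is locally Lipschitz at $\bar x$ if, for some $L$, we have $G(x)\subset G(x')+L\|x-x'\|B_Y$ for all $x,x'$ near $\bar x$, where $B_Y$ is the closed unit ball. Its graph is $\operatorname{Gr}(G)$, and $\operatorname{epi}(G)=\operatorname{Gr}(G)+\{0\}\times C$. Likewise $\operatorname{epi}(H)=\operatorname{Gr}(H)+\{0\}\times K$.

A pair $(\bar x,\bar y)\in\operatorname{Gr}(F)$ is a weak minimizer of (SOP) if $\bar x$ is feasible and $(F(x)-\bar y)\cap(-\operatorname{int}(C))=\emptyset$ for every feasible $x$.

**Definition 2.1** ([7])**.** The weak subdifferential $\partial G(\bar x,\bar y)$ consists of the operators $T\in\mathbf B(X,Y)$ such that

$$
v-T(u)\notin-\operatorname{int}(C),\qquad\forall\,(u,v)\in T_c(\operatorname{epi}(G),(\bar x,\bar y)).
$$

In (1.2), $\mathcal L$ is the set of operators $\langle x^*,\cdot\rangle c$ with $x^*\in X^*$ and $c\in\operatorname{int}(C)$. Those with $x^*\in N_c(\Omega,\bar x)$ form the set $N_c(\Omega,\bar x)\operatorname{int}(C)$.

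**Definition 2.2.** The constraints are *regular* at $(\bar x,\bar z)$ if

$$
T_c(-K,\bar z)-\{v:(u,v)\in T_c(\operatorname{Gr}(H),(\bar x,\bar z))\text{ for some }u\in T_c(\Omega,\bar x)\}=Z. \tag{2.1}
$$

Condition (4.1) of [7] has $\operatorname{epi}(H)$ in place of $\operatorname{Gr}(H)$. The two conditions coincide when $K=\{0\}$, and our counterexamples satisfy both.

**Definition 2.3.** Let $k\ge1$ and $1<m_1<\dots<m_k<\infty$. A closed convex set $A\subset Z$ has *finite type $(m_1,\dots,m_k)$* at $\bar z$ if the following holds. There is a linear identification

$$
Z=V\times\mathbb R,\qquad V=Z_1\times\dots\times Z_k,
$$

with nonzero Euclidean spaces $Z_i$, such that near the origin $A-\bar z$ coincides with $\{(\zeta,s):s\ge a(\zeta)\}$. Here $a$ is convex and, for some $\gamma\ge1$ and all small $\zeta$,

$$
\gamma^{-1}\sum_{i=1}^k|\zeta_i|^{m_i}\le a(\zeta)\le\gamma\sum_{i=1}^k|\zeta_i|^{m_i}. \tag{2.2}
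$$

**Remark 2.4.** If $\zeta_i$ is the first nonzero component of $\zeta$, then $a(t\zeta)$ is comparable to $|t|^{m_i}$. Thus the $m_i$ are precisely the orders of contact of the tangent lines, and they do not depend on the coordinates. A $C^2$ boundary point with positive Gauss curvature has type $(2)$.

By a theorem of Schulz [11], a smooth convex function with a minimum $0$ at the origin, vanishing to finite order on every line through it, is in suitable linear coordinates a weighted homogeneous polynomial, positive away from the origin, plus terms of higher weighted order. Hence a compact convex body with real-analytic boundary, in dimension at least two, has finite type at every boundary point.

In the coordinates of Definition 2.3 we use Euclidean norms and put

$$
e=(0,1),\qquad q_i=1-\frac1{m_i},\qquad w_p(\zeta,s)=s-\langle p,\zeta\rangle\quad(p\in V).
$$

Thus $0<q_1<\dots<q_k<1$, and $w_0$ is the inner normal.

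**Lemma 2.5.** *Let $A$ have type $(m_1,\dots,m_k)$ at $0$, and let $g(p)=-\inf w_p(A)$.*

(a) *For every $\delta>0$ there is $\beta>0$ such that $w_0(z)\ge\beta|z|$ for all $z\in A$ with $|z|\ge\delta$.*

(b) *The functionals that are nonnegative on $A$ are the nonnegative multiples of $w_0$.*

(c) *There are $r>0$ and $\gamma_1\ge1$ such that*

$$
\gamma_1^{-1}\sum_i|p_i|^{1/q_i}\le g(p)\le\gamma_1\sum_i|p_i|^{1/q_i},\qquad |p|\le2r.
$$

*Proof.* For (a) we may assume that $\delta$ is small. By (2.2), $w_0$ has a positive lower bound on $\{z\in A:|z|=\delta\}$. Apply this bound to $\delta z/|z|\in A$.

Statement (b) follows from $a(\zeta)=o(|\zeta|)$.

For small $p$, statement (a) shows that only points near $0$ contribute to $g(p)$. Hence $g(p)$ lies between the convex conjugates of the two outer functions in (2.2), whose defining suprema are attained near $0$. Both conjugates have the form $\sum_i c_i|p_i|^{1/q_i}$ with $c_i>0$. This proves (c). □

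For $c_0\in\operatorname{int}(C)$ we use the functional of Gerth and Weidner [5],

$$
\varphi(y)=\inf\{t:y\in tc_0-C\}.
$$

It is continuous, sublinear and monotone, and $\varphi(y+tc_0)=\varphi(y)+t$. Moreover, $\{\varphi\le0\}=-C$ and $\{\varphi<0\}=-\operatorname{int}(C)$.

**Lemma 2.6.** *Let $G:X\rightrightarrows Y$ be locally Lipschitz at $\bar x$, let $\bar y\in G(\bar x)$, and put $\psi(x,y)=\inf\varphi(G(x)-y)$. Suppose that $\psi(\bar x,\bar y)=0$. Then $\psi$ is Lipschitz near $(\bar x,\bar y)$. If $\xi\in X^*$ satisfies*

$$
\langle\xi,u\rangle\le\psi^\circ((\bar x,\bar y);(u,0)),\qquad\forall\,u\in X,
$$

*then $\langle\xi,\cdot\rangle c_0\in\partial G(\bar x,\bar y)$.*

*Proof.* The Lipschitz property follows from those of $G$ and $\varphi$. Let $(u,v)\in T_c(\operatorname{epi}(G),(\bar x,\bar y))$, $(x_n,y_n)\to(\bar x,\bar y)$ and $t_n\downarrow0$. The points

$$
y_n'=y_n+(\psi(x_n,y_n)+t_n^2)c_0
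$$

belong to $G(x_n)+C$ and converge to $\bar y$. So there are $(u_n,v_n)\to(u,v)$ with $y_n'+t_nv_n\in G(x_n+t_nu_n)+C$. It follows that

$$
\psi(x_n+t_nu_n,y_n)\le\psi(x_n,y_n)+t_n^2+t_n\varphi(v_n).
$$

Therefore $\langle\xi,u\rangle\le\varphi(v)$, which means that $v-\langle\xi,u\rangle c_0\notin-\operatorname{int}(C)$. □

Let $\mathcal P$ be the set of subspaces $E=\ell_1\times\dots\times\ell_k$ of $V$, where $\ell_i$ is a line through $0$ in $Z_i$. This is a product of real projective spaces, and so a closed manifold of dimension $N=\dim V-k$. We give it the metric

$$
d(E,E')=\max_i\min\{|v-v'|:v\in\ell_i,\ v'\in\ell_i',\ |v|=|v'|=1\}.
$$

**Lemma 2.7.** *For every continuous map $p:\mathcal P\to V$ there is $E\in\mathcal P$ with $p(E)\in E$.*

*Proof.* This is clear if $N=0$. Otherwise consider the rank $N$ vector bundle over $\mathcal P$ with fibre $E^\perp$. The orthogonal projection of $p(E)$ onto $E^\perp$ is a continuous section, and we need a zero of it.

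For a bundle whose rank equals the dimension of its closed base, all smooth sections transverse to the zero section have the same number of zeros modulo two [6, Chapter 5]. Take the constant map $(e_1,\dots,e_k)$, where $e_i\in Z_i$ are unit vectors. Its section vanishes only at $\prod_i\mathbb Re_i$. In the chart $\ell_i=\mathbb R(e_i+\theta_i)$, $\theta_i\perp e_i$, this section is $-\theta+O(|\theta|^2)$, so the zero is transverse.

The number of zeros is therefore odd. A continuous section without zeros could be approximated by a smooth one without zeros, which is impossible. □

## 3 Existence of a Stationary Projection

This section treats a scalar objective and an inclusion constraint. Let $H:X\rightrightarrows Z$ be locally Lipschitz at $\bar x$ with closed convex values, and let $A=H(\bar x)$ have type $(m_1,\dots,m_k)$ at $0$. With $r$ from Lemma 2.5, define for each subspace $E\subset V$

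$$
h(x,p)=\inf w_p(H(x)),\qquad h_E(x)=\max\{h(x,p):p\in E,\ |p|\le r\}. \tag{3.1}
$$

For $x$ near $\bar x$ and $|p|\le2r$, the function $h$ is finite, concave in $p$, and Lipschitz in $x$ with a uniform constant $L$. In particular it is jointly continuous for $|p|\le r$. Since $h(\bar x,p)=-g(p)$, each $h_E$ vanishes at $\bar x$, and it is $L$-Lipschitz near $\bar x$.

Let $\pi_E$ be the orthogonal projection onto $E$. The function $h_E$ depends only on the images of the sets $H(x)$ under $(\zeta,s)\mapsto(\pi_E\zeta,s)$. For $E\in\mathcal P$ this map has rank $k+1$.

**Lemma 3.1.** *There is $M>0$ such that the following statements hold for all $x$ near $\bar x$.*

(a) *Every maximizer $p$ in (3.1) satisfies $g(p)\le2L\|x-\bar x\|$.*

(b) *If $h_V(x)\le0$, then $0\in H(x)$.*

(c) *$|h_E(x)-h_{E'}(x)|\le M\|x-\bar x\|\,d(E,E')$ for all $E,E'\in\mathcal P$.*

*Proof.* Put $t=\|x-\bar x\|$. Statement (a) follows from

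$$
-g(p)+Lt\ge h(x,p)\ge h(x,0)\ge-Lt.
$$

If $0\notin H(x)$, some unit functional $w$ satisfies $\inf w(H(x))>0$. As $x\to\bar x$, every cluster point of such functionals is nonnegative on $A$, and so equals $w_0$. Thus, for $x$ near $\bar x$, $w$ is a positive multiple of some $w_p$ with $|p|\le r$. Then $h_V(x)>0$, which proves (b).

For (c), let $\delta=d(E,E')>0$, and let $p$ be a maximizer for $h_E(x)$. Choose $p'\in E'$ with $|p_i'-p_i|\le\delta|p_i|$ for all $i$, and put $b=(p'-p)/\delta$. Then $|b_i|\le|p_i|$ for all $i$. By (a) and Lemma 2.5(c),

$$
h(x,b)\ge-g(b)-Lt\ge-(1+2\gamma_1^2)Lt.
$$

The point $(p+\delta b)/(1+\delta)=p'/(1+\delta)$ lies in $E'$ and has norm at most $r$. Concavity and $h_E(x)\le Lt$ give

$$
h_{E'}(x)\ge\frac{h_E(x)+\delta h(x,b)}{1+\delta}\ge h_E(x)-(2+2\gamma_1^2)Lt\delta.
$$

Interchanging $E$ and $E'$ completes the proof. □

**Theorem 3.2.** *Let $H$ be as above, and let $f$ be Lipschitz near $\bar x$. Suppose that $\bar x$ is a local minimizer of $f$ on $\{x\in\Omega:0\in H(x)\}$. Then there are $E\in\mathcal P$ and $\lambda\in[0,1]$ such that*

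$$
0\in(1-\lambda)\partial f(\bar x)+\lambda\,\partial h_E(\bar x)+N_c(\Omega,\bar x).
$$

*Proof.* It is enough to find $E\in\mathcal P$ such that

$$
\max\{f^\circ(\bar x;u),h_E^\circ(\bar x;u)\}\ge0,\qquad\forall\,u\in T_c(\Omega,\bar x).
$$

Indeed, the conclusion then follows from the maximum and sum rules of convex analysis at $u=0$.

Assume that no such $E$ exists. By homogeneity, for every $E\in\mathcal P$ there is $u_E\in T_c(\Omega,\bar x)$ with

$$
f^\circ(\bar x;u_E)<-1,\qquad h_E^\circ(\bar x;u_E)<-1. \tag{3.2}
$$

Put $\varepsilon=1/(4(N+1))$, and cover $\mathcal P$ by the open sets

$$
O_E=\{E':M\|u_E\|\,d(E,E')<\varepsilon\}.
$$

Since $\mathcal P$ is compact of dimension $N$, this cover has a finite subordinate partition of unity $\lambda_1,\dots,\lambda_J$ in which at most $N+1$ functions are nonzero at any point. Let $\lambda_j$ be supported in $O_{E_j}$, and write $u_j=u_{E_j}$. We number these vectors so that

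$$
\|u_1\|\le\dots\le\|u_J\|.
$$

Define $u(E)=\sum_j\lambda_j(E)u_j$.

Fix $E\in\mathcal P$ and $t>0$, and put $x_j=\bar x+t\sum_{l\le j}\lambda_l(E)u_l$ for $0\le j\le J$. By the numbering, both $x_{j-1}$ and $x_j$ are within $t\|u_j\|$ of $\bar x$. If $\lambda_j(E)>0$, then Lemma 3.1(c) and (3.2) give

$$
h_E(x_j)-h_E(x_{j-1})\le h_{E_j}(x_j)-h_{E_j}(x_{j-1})+2\varepsilon t\le-\lambda_j(E)t+2\varepsilon t
$$

for all $t$ below a positive bound independent of $E$. There are at most $N+1$ such indices, and $x_j=x_{j-1}$ for the others. Summing, we get

$$
h_E(\bar x+tu(E))\le-t/2,\qquad\forall\,E\in\mathcal P. \tag{3.3}
$$

Let $p_t(E)$ maximize the strictly concave function

$$
p\mapsto h(\bar x+tu(E),p)-\frac{t}{4r^2}|p|^2
$$

on $\{p\in V:|p|\le r\}$. The maximizer is unique, so it depends continuously on $E$. By Lemma 2.7 there is $E_t$ with $p_t(E_t)\in E_t$. Hence (3.3) gives

$$
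h_V(\bar x+tu(E_t))\le h(\bar x+tu(E_t),p_t(E_t))+t/4\le-t/4. \tag{3.4}
$$

Choose $t_n\downarrow0$ such that $u(E_{t_n})$ converges to some $u\in\operatorname{co}\{u_1,\dots,u_J\}$. Then $u\in T_c(\Omega,\bar x)$ and $f^\circ(\bar x;u)<-1$. There are points $x_n'=\bar x+t_nu+o(t_n)$ in $\Omega$. For large $n$ we have $f(x_n')<f(\bar x)$, and also $h_V(x_n')<0$ by (3.4). By Lemma 3.1(b) these points are feasible, contrary to the minimality of $\bar x$. □

## 4 Rank of the Lagrange Multiplier

We now return to (SOP) and prove the two bounds.

**Theorem 4.1.** *Let $(\bar x,\bar y)$ be a weak minimizer of (SOP), let $\bar z\in H(\bar x)\cap(-K)$, and let $c_0\in\operatorname{int}(C)$. Assume that*

(i) *$F$ and $H$ are locally Lipschitz at $\bar x$, and $H$ has closed convex values;*

(ii) *$H(\bar x)$ has type $(m_1,\dots,m_k)$ at $\bar z$;*

(iii) *the constraints are regular at $(\bar x,\bar z)$;*

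(iv) *$\dim Y\ge k+1$.*

*Then there are $z^*\in K^*$ with $\langle z^*,\bar z\rangle=0$ and $\Lambda_1\in\mathbf B(Z,Y)$ of rank at most $k$ such that*

$$
\Lambda=\langle z^*,\cdot\rangle c_0+\theta\Lambda_1
$$

*satisfies (1.2) for every $\theta\in(0,1]$. If, in addition, $\bar z=0$ and $w_0>0$ on $K\setminus\{0\}$, then $\Lambda$ also satisfies (1.1) for small $\theta$.*

*Proof.* The function $f(x)=\inf\varphi(F(x)-\bar y)$ is Lipschitz near $\bar x$, vanishes at $\bar x$, and is nonnegative on the feasible set. Apply Theorem 3.2 in $X\times Z$, at $(\bar x,\bar z)$, to

$$
(x,z)\mapsto f(x),\qquad (x,z)\mapsto H(x)-z,\qquad \Omega\times(-K).
$$

We obtain $E\in\mathcal P$ and $\lambda\in[0,1]$. The function $h_E$ now depends on $(x,z)$.

Let $\Delta\subset\{p\in E:|p|\le r\}$ be a compact convex neighborhood of $0$ in $E$, and put $\sigma_\Delta=\max_{p\in\Delta}w_p$. By Lemmas 3.1(a) and 2.5(c), the maximizers defining $h_E(x,z)$ lie in $\Delta$ when $(x,z)$ is near $(\bar x,\bar z)$. The expression $w_p(z)$ is affine in each variable, $H(x)$ is convex, and $\Delta$ is compact and convex. The minimax theorem [12] therefore gives

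$$
h_E(x,z)=\inf\sigma_\Delta(H(x)-z)\quad\text{near }(\bar x,\bar z). \tag{4.1}
$$

We claim that

$$
h_E^\circ((\bar x,\bar z);(u,v'))\le w_0(v-v') \tag{4.2}
$$

for all $(u,v)\in T_c(\operatorname{Gr}(H),(\bar x,\bar z))$ and $v'\in Z$. Let $(x_n,z_n)\to(\bar x,\bar z)$ and $t_n\downarrow0$. Choose $z_n'\in H(x_n)$ with

$$
\sigma_\Delta(z_n'-z_n)\le h_E(x_n,z_n)+t_n^2.
$$

Since $w_0\le\sigma_\Delta$, we have $\limsup w_0(z_n'-\bar z)\le0$. The distance from $z_n'$ to $H(\bar x)$ tends to zero, so Lemma 2.5(a) implies that $z_n'\to\bar z$. Hence there are $(u_n,v_n)\to(u,v)$ with $z_n'+t_nv_n\in H(x_n+t_nu_n)$. By (4.1),

$$
h_E(x_n+t_nu_n,z_n+t_nv')\le h_E(x_n,z_n)+t_n^2+t_n\sigma_\Delta(v_n-v').
$$

The left side of (4.2) is thus at most $\sigma_\Delta(v-v')$. Shrinking $\Delta$ to $\{0\}$ proves the claim.

Taking $(u,v)=(0,0)$ in (4.2), we see that every element of $\partial h_E(\bar x,\bar z)$ has second component $-w_0$. So Theorem 3.2 provides $\xi_1\in\partial f(\bar x)$, $(\xi_2,-w_0)\in\partial h_E(\bar x,\bar z)$ and $\xi_3\in N_c(\Omega,\bar x)$ with

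$$
(1-\lambda)\xi_1+\lambda\xi_2+\xi_3=0,\qquad \lambda w_0\in N_c(-K,\bar z)=K^*\cap\bar z^\perp.
$$

Moreover, (4.2) gives

$$
\langle\xi_2,u\rangle\le w_0(v),\qquad\forall\,(u,v)\in T_c(\operatorname{Gr}(H),(\bar x,\bar z)). \tag{4.3}
$$

By regularity, $e=v'-v$ for some $v'\in T_c(-K,\bar z)$ and some pair $(u,v)$ as in (4.3) with $u\in T_c(\Omega,\bar x)$. If $\lambda=1$, then

$$
0\le\langle\xi_2,u\rangle\le w_0(v)=w_0(v')-1\le-1,
$$

which is impossible. Put $\mu=\lambda/(1-\lambda)$ and $z^*=\mu w_0$. Then $z^*\in K^*$ and $\langle z^*,\bar z\rangle=0$.

Take a $(k+1)$-dimensional subspace of $Y$ containing $c_0$. Its intersection with $C$ is a closed pointed cone, so this subspace has a hyperplane meeting $C$ only at $0$. Let $R$ be an isomorphism from $E$ onto that hyperplane. After scaling $R$, we have $0<\varphi(R\zeta)\le r|\zeta|$ for all nonzero $\zeta\in E$. Hence

$$
\Delta=\{p\in E:-\langle p,\zeta\rangle\le\varphi(R\zeta)\text{ for all }\zeta\in E\}
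$$

is a neighborhood of the kind used in (4.1), and so is $\theta\Delta$ for $0<\theta\le1$.

Put $\Lambda_1(\zeta,s)=\mu R\pi_E\zeta$. Then

$$
\Lambda(\zeta,s)=\mu(sc_0+\theta R\pi_E\zeta),\qquad \varphi\circ\Lambda=\mu\sigma_{\theta\Delta}.
$$

By (4.1), the function $\psi$ of Lemma 2.6 for $G=\Lambda\circ H$ satisfies $\psi(x,\Lambda z)=\mu h_E(x,z)$ near $(\bar x,\bar z)$. Thus $\psi(\bar x,\Lambda\bar z)=0$ and

$$
\mu\langle\xi_2,u\rangle\le\psi^\circ((\bar x,\Lambda\bar z);(u,0)),\qquad\forall\,u\in X.
$$

Lemma 2.6 gives $\mu\langle\xi_2,\cdot\rangle c_0\in\partial(\Lambda\circ H)(\bar x,\Lambda\bar z)\cap\mathcal L$. Applied to $F$, it gives $\langle\xi_1,\cdot\rangle c_0\in\partial F(\bar x,\bar y)$. Since $\xi_1+\mu\xi_2+\xi_3/(1-\lambda)=0$, inclusion (1.2) follows.

Finally, suppose that $\bar z=0$ and $w_0>0$ on $K\setminus\{0\}$. Then $s\ge\beta|\zeta|$ on $K$ for some $\beta>0$. Since $c_0\in\operatorname{int}(C)$, we get $\Lambda(K)\subset C$ for small $\theta$, and (1.1) holds. □

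The next theorem shows that the rank cannot be lowered for any set of finite type.

**Theorem 4.2.** *Let $A\subset Z$ be a closed convex set of type $(m_1,\dots,m_k)$ at $0$, and suppose that $w_0>0$ on $K\setminus\{0\}$. Then there are a Lipschitz mapping $H:\mathbb R^2\rightrightarrows Z$ with closed convex values and $H(0)=A$, a closed convex neighborhood $\Omega$ of $0$, and a linear function $f$ with the following properties. For every $Y$, $C$ and $c_0\in\operatorname{int}(C)$, and for $F(x)=\{f(x)c_0\}$:*

(i) *$(0,0)$ is a weak minimizer of (SOP);*

(ii) *(2.1) holds at $(\bar x,\bar z)=(0,0)$, also with $\operatorname{epi}(H)$ in place of $\operatorname{Gr}(H)$;*

(iii) *every $\Lambda\in\mathbf B(Z,Y)$ satisfying (1.2) at this point has rank at least $k+1$.*

*If $A$ is compact, so are all values of $H$.*

*Proof.* We lower the set $A$ and cut off its bottom with slightly tilted, slowly rising hyperplanes. The origin then leaves the set, but projections of rank at most $k$ do not register the rise.

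**Step 1: construction.** Choose $\beta_0\in(0,1]$ such that $s\ge\beta_0|\zeta|$ on $K$. Let $W=\{(\zeta,s):|\zeta|<\delta,\ |s|<\delta\}$. Take $\delta$ so small that the description of $A$ in Definition 2.3 is valid in $4W$ and $a$ is $\beta_0$-Lipschitz for $|\zeta|<4\delta$. This is possible because $a$ is convex and $a(\zeta)=o(|\zeta|)$.

There is $M_1\ge1$ such that, for small $t>0$, the directional derivative of $a$ satisfies

$$
a'(\zeta;\nu)\le M_1\sum_it^{q_i}|\nu_i|\quad\text{whenever }a(\zeta)\le5t. \tag{4.4}
$$

To see this, normalize $\nu$ by $\sum_it^{-1/m_i}|\nu_i|=1$. Then (2.2) gives $|\zeta_i+\nu_i|\le(1+5\gamma)t^{1/m_i}$, and so $a'(\zeta;\nu)\le a(\zeta+\nu)\le M_1t$.

Fix unit vectors $e_i\in Z_i$, and put

$$
t_j=2^{-j},\qquad p^j=\eta\,(t_j^{q_1}e_1,\dots,t_j^{q_k}e_k),\qquad \varepsilon=\frac{\eta}{10M_1}.
$$

Since $1/q_k>1$, we can choose $\eta\in(0,1/2]$ with $\gamma_1k(2\eta)^{1/q_k}\le\varepsilon/2$. Lemma 2.5(c) and convexity give, for large $j$,

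$$
g(p^j)\le g(2p^j)\le\varepsilon t_j/2. \tag{4.5}
$$

For a large integer $j_*$ and $0\le\tau\le t_{j_*}$, define

$$
b_j(\tau)=2\varepsilon\min\{\tau,t_j\}-\varepsilon t_j/2,
$$

$$
A_\tau=\{z\in A-\tau e:w_{p^j}(z)\ge b_j(\tau)\text{ for all }j\ge j_*\}.
$$

We take $j_*$ so large that $t_{j_*}\le\delta/2$, that (4.4) holds for $t\le t_{j_*}$, and that (4.5) and $|p^j|\le\beta_0$ hold for $j\ge j_*$. By Lemma 2.5(a), we may also require that all points of $A-\tau e$ outside $W$ satisfy the added inequalities.

By (4.5), $A_0=A$. In $3W$, the set $A_\tau$ is the epigraph of

$$
a_\tau(\zeta)=\max\Big\{a(\zeta)-\tau,\ \sup_{j\ge j_*}\big(\langle p^j,\zeta\rangle+b_j(\tau)\big)\Big\},
$$

which is $\beta_0$-Lipschitz in $\zeta$ and $1$-Lipschitz in $\tau$. Let $z\in A_\tau$. If $z\in2W$, then $z+|\tau-\tau'|e\in A_{\tau'}$. Otherwise $z+(\tau-\tau')e\in A_{\tau'}$. Thus $\tau\mapsto A_\tau$ is $1$-Lipschitz.

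Extend $A_\tau$ and $a_\tau$ constantly for $\tau\le0$ and for $\tau\ge t_{j_*}$, and set

$$
H(\tau,\sigma)=A_\tau+\sigma e,\qquad \Omega=[-t_{j_*},t_{j_*}]\times\mathbb R,\qquad f(\tau,\sigma)=-\sigma-\varepsilon\tau/2.
$$

Let $(\tau,\sigma)$ be feasible. If $\tau\le0$, then $w_0\in K^*$ gives $-\sigma\ge0$. If $\tau>0$, choose $j\ge j_*$ with $t_j/2<\tau\le t_j$. Since $w_{p^j}\in K^*$, we get $-\sigma\ge b_j(\tau)\ge\varepsilon\tau$. In both cases $f(\tau,\sigma)\ge0$, which proves (i).

Near the origin, $\operatorname{Gr}(H)$ is described by $s\ge a_\tau(\zeta)+\sigma$. Its Clarke tangent cone therefore contains every $((0,\sigma),(\zeta,s))$ with $s\ge\beta_0|\zeta|+\sigma$. This gives (2.1).

Next suppose that $z=z'+\kappa$ with $z'\in H(\tau,\sigma)$ and $\kappa\in K$. Then $w_0(\kappa)\le w_0(z)+|\tau|+|\sigma|$. If $z,\tau,\sigma$ are small, so are $\kappa$ and $z'$, and adding $\kappa$ preserves the inequality $s\ge a_\tau(\zeta)+\sigma$. Hence $\operatorname{epi}(H)=\operatorname{Gr}(H)$ near the origin, and (ii) follows.

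**Step 2: vectors orthogonal to a small subspace.** Let $E\subset V$ be any subspace with $\dim E\le k-1$. We show that there is $j_0\ge j_*$ such that for each $j\ge j_0$ some $\nu^j\perp E$ satisfies

$$
\langle p^l,\nu^j\rangle\le-1\ \ (j_0\le l\le j),\qquad
\langle p^l,\nu^j\rangle\le0\ \ (l>j),\qquad
\sum_it_j^{q_i}|\nu_i^j|\le\frac4\eta. \tag{4.6}
$$

The subspaces $E^{(i)}=\{p\in E:p_{i+1}=\dots=p_k=0\}$, $0\le i\le k$, increase from $\{0\}$ to $E$. Since $\dim E<k$, we have $E^{(i)}=E^{(i-1)}$ for some $i$. On $E$, the functional $\langle p_i,e_i\rangle$ is then a linear function of $(p_{i+1},\dots,p_k)$. Hence $E$ is orthogonal to a vector of the form

$$
\nu=(0,\dots,0,-e_i,\nu_{i+1},\dots,\nu_k).
$$

Because the exponents are strictly increasing, as $l\to\infty$ we have

$$
\langle p^l,\nu\rangle=-\eta t_l^{q_i}(1+o(1)),\qquad \sum_{i'}t_l^{q_{i'}}|\nu_{i'}|=t_l^{q_i}(1+o(1)).
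$$

Thus $\nu^j=2\eta^{-1}t_j^{-q_i}\nu$ satisfies (4.6) when $j_0$ is large.

**Step 3: monotonicity.** For $E$ as in Step 2, we show that there are $r_0,\tau_0>0$ such that

$$
\tau\mapsto\inf w_p(A_\tau)\text{ is nonincreasing on }(-\infty,\tau_0)\quad\text{for all }p\in E,\ |p|<r_0. \tag{4.7}
$$

Let $\tau>0$ and $p\in E$ be small. Since $\tau e\in A_\tau$, Lemma 2.5(a) shows that the infimum is attained, and that its minimizers tend to $0$ as $(\tau,p)\to(0,0)$. Let $z=(\zeta,s)$ be a minimizer. As $b_l(0)<0$, we can choose $r_0$ and $\tau_0<t_{j_0}$ so that $z\in W$ and the inequalities with $j_*\le l<j_0$ are strict at $z$.

Call $l$ *critical* if $t_l>\tau$ and $w_{p^l}(z)=b_l(\tau)$. Only the finitely many inequalities with $t_l>\tau$ change when $\tau$ increases. So if no index is critical, then $z\in A_{\tau+\alpha}$ for small $\alpha>0$.

Otherwise let $j$ be the largest critical index. By the definition of $g$,

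$$
a(\zeta)\le s+\tau=\langle p^j,\zeta\rangle+b_j(\tau)+\tau\le\tfrac12\big(a(\zeta)+g(2p^j)\big)+2t_j.
$$

Hence $a(\zeta)\le5t_j$. Now (4.4) and (4.6) give

$$
a'(\zeta;2\varepsilon\nu^j)\le8\varepsilon M_1/\eta<1.
$$

Therefore $z_\alpha=z+2\varepsilon\alpha(\nu^j,0)$ belongs to $A-(\tau+\alpha)e$ for small $\alpha>0$. For a critical index $l$, (4.6) gives

$$
w_{p^l}(z_\alpha)\ge b_l(\tau)+2\varepsilon\alpha\ge b_l(\tau+\alpha).
$$

If $t_l\le\tau$, then $l>j$, so $w_{p^l}(z_\alpha)\ge w_{p^l}(z)\ge b_l(\tau)=b_l(\tau+\alpha)$. The remaining inequalities are finite in number and strict at $z$. Thus $z_\alpha\in A_{\tau+\alpha}$ for small $\alpha>0$. Also $w_p(z_\alpha)=w_p(z)$, since $\nu^j\perp E$.

In both cases $\inf w_p(A_{\tau+\alpha})\le\inf w_p(A_\tau)$ for small $\alpha>0$. The function in (4.7) is continuous, and it is constant for $\tau\le0$. This proves (4.7).

**Step 4: no multiplier of rank at most $k$.** Suppose that such an operator $\Lambda$ satisfies (1.2). Since $N_c(\Omega,0)=\{0\}$, there is $T=\langle\xi,\cdot\rangle c$, with $c\in\operatorname{int}(C)$, such that

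$$
T\in\partial(\Lambda\circ H)(0,0),\qquad -T\in\partial F(0,0).
$$

Take $u=(1,0)$. The second inclusion gives $f(u)c_0+\langle\xi,u\rangle c\notin-\operatorname{int}(C)$. As $f(u)<0$, the number $\rho=\langle\xi,u\rangle/2$ is positive. We shall prove that

$$
(u,\rho c)\in T_c(\operatorname{epi}(\Lambda\circ H),(0,0)). \tag{4.8}
$$

This contradicts the first inclusion, because $\rho c-T(u)=-\rho c\in-\operatorname{int}(C)$.

Put $S=\Lambda^*(Y^*)$ and $\chi(x,w)=\inf w(H(x))$. There is an open cone $\Gamma$ containing $w_0$ such that all functions $\chi(\cdot,w)$, $w\in S\cap\Gamma$, are nonincreasing in the direction $u$ on a common neighborhood of $0$. Indeed, if $w_0\notin S$, take $\Gamma$ disjoint from $S$. If $w_0\in S$, then $E=\{p:w_p\in S\}$ is a subspace of dimension at most $k-1$. By (4.7) we can then take $\Gamma=\{\lambda w_p:\lambda>0,\ |p|<r_0\}$.

The set $B=\{y^*\in C^*:\langle y^*,c\rangle=1\}$ is bounded. Let $(x_n,y_n)\to(0,0)$ in $\operatorname{epi}(\Lambda\circ H)$, and let $\alpha_n\downarrow0$. We claim that, for all large $n$,

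$$
\chi(x_n+\alpha_nu,\Lambda^*y^*)<\langle y^*,y_n\rangle+\rho\alpha_n,\qquad\forall\,y^*\in B. \tag{4.9}
$$

Write $w=\Lambda^*y^*$, and note that $\chi(x_n,w)\le\langle y^*,y_n\rangle$. If $w\in\Gamma$, then (4.9) follows from monotonicity. If $|w|<\rho$, it follows because $A_\tau$ is $1$-Lipschitz in $\tau$.

The other functionals $w$ lie in a compact subset of $S$ disjoint from $\mathbb R_+w_0$. On this set the upper semicontinuous function $\chi(0,\cdot)$ is negative by Lemma 2.5(b), so it has a negative upper bound. Since $H$ is Lipschitz and the right side of (4.9) tends to zero uniformly on $B$, the claim follows.

The set $\Lambda(H(x_n+\alpha_nu))+C$ is convex and has nonempty interior. If it did not contain $y_n+\alpha_n\rho c$, a separating functional, normalized to lie in $B$, would violate (4.9). Hence

$$
(x_n+\alpha_nu,\ y_n+\alpha_n\rho c)\in\operatorname{epi}(\Lambda\circ H)
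$$

for large $n$. This proves (4.8), and with it (iii). □

**Corollary 4.3.** *Let $K=\{0\}$, let $A$ have type $(m_1,\dots,m_k)$ at $0$, and fix $Y$ and $C$. Consider all weak minimizers of problems satisfying (i) and (iii) of Theorem 4.1 with $H(\bar x)=A$. They all admit multipliers satisfying (1.1) and (1.2) if and only if $\dim Y\ge k+1$. In that case, the least bound on the rank that is valid for all of them is $k+1$.*

*Proof.* Sufficiency and the upper bound follow from Theorem 4.1. Necessity and the lower bound follow from Theorem 4.2. □

**Example 4.4.** Let $Z=\mathbb R^d\times\mathbb R$ with $d\ge1$. The ball $\{|\zeta|^2+(s-1)^2\le1\}$ has type $(2)$ at $0$, so its optimal rank is two for every $d$. The convex body

$$
\{(\zeta,s):\zeta_1^2+\zeta_2^4+\dots+\zeta_d^{2d}+(s-1)^2\le1\}
$$

has type $(2,4,\dots,2d)$ at $0$. For this body, Theorem 4.2 gives a problem in two variables all of whose multipliers are injective.

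Although the bound for Euclidean balls does not depend on the dimension, it fails in infinite dimensions.

**Example 4.5.** Let $Z=\ell^2\times\mathbb R$ with its Hilbert norm, let $K=\{0\}$, and let $A$ be the closed unit ball centered at $e$. Then there is a problem satisfying (i) and (ii) of Theorem 4.2 for which no operator of finite rank satisfies (1.2).

Let $(e_j)$ be the standard basis of $\ell^2$. Carry out the construction with $k=1$, $m_1=2$ and

$$
p^j=\eta t_j^{1/2}e_j.
$$

Lemma 2.5 and Steps 1, 3 and 4 remain valid. In Step 3 the minimum is attained by weak compactness, and in Step 4 compactness is used only in the finite dimensional space $S$. It remains to verify (4.6) for every finite dimensional $E\subset\ell^2$.

Let $P_n$ be the projection onto the first $n$ coordinates. Choose $n$ so that $P_n$ is injective on $E$, and then $j_0>\max\{n,j_*\}$ so that $|(I-P_{j_0-1})p|\le|P_np|$ on $E$. For $j\ge j_0$ put

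$$
\nu'=-\eta^{-1}\sum_{l=j_0}^jt_l^{-1/2}e_l.
$$

Then $|\nu'|\le\sqrt2\,\eta^{-1}t_j^{-1/2}$, and $|\langle p,\nu'\rangle|\le|\nu'|\,|P_np|$ on $E$. So there is $\nu''\in P_n(\ell^2)$ with $|\nu''|\le|\nu'|$ and $\nu'+\nu''\perp E$. The vector $\nu^j=\nu'+\nu''$ satisfies (4.6).

**Remark 4.6.** We close by comparing these results with earlier ones.

(i) Besides cone-convexity, [7, Theorem 4.4] imposes a sequential condition called Assumption (A). We do not impose it, because for Lipschitz $H$ it makes the constraint locally redundant. Indeed, take $x_n\to\bar x$ in $\Omega$ with $\|x_n-\bar x\|$ strictly decreasing. Put $t_n=\|x_n-\bar x\|^{1/2}$ and $u_n=(x_n-\bar x)/t_n$. Then $u_n\to0$, and there are $v_n\to0$ with $\bar z+t_nv_n\in H(x_n)$. For these data, Assumption (A) asserts that $H(x_n)+K$ meets $-K$ along a subsequence. Hence every point of $\Omega$ near $\bar x$ is feasible.

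(ii) The need for higher rank comes from the loss of convexity, not from the omission of Assumption (A). Suppose that (i)–(iii) of Theorem 4.1 hold and that $\operatorname{Gr}(H)$ is convex. Then (4.3), whose proof did not use (iv), gives

$$
\mu\langle\xi_2,x-\bar x\rangle\le\langle z^*,z-\bar z\rangle,\qquad\forall\,(x,z)\in\operatorname{Gr}(H).
$$

So $\mu\langle\xi_2,\cdot\rangle c_0$ is a weak subgradient of $\Lambda\circ H$ for $\Lambda=\langle z^*,\cdot\rangle c_0$, and (1.2) holds without a correction, for every $Y$.

(iii) For $Y=\mathbb R$, inclusion (1.2) is a rule in terms of support functions, as in [2, 3]. Theorem 4.2 shows that it needs an additional hypothesis even when $H(\bar x)$ is a disc. At points of finite type, Theorem 3.2 gives a substitute of Fritz John type that requires no semicontinuity of partial subdifferentials.

(iv) We have not determined the optimal rank at corners or at points of infinite order of contact.
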